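# Principal Component Analysis with Contaminated Data: A Short Proof of the HR-PCA Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite-sample guarantee of Xu, Caramanis and Mannor for their High-dimensional Robust PCA (HR-PCA) algorithm. The algorithm and the data model are unchanged. The probabilistic part uses only Hoeffding's inequality, the Gaussian tail bound and nets of the sphere. It needs no martingales, VC theory or matrix concentration theorems. The resulting bound is also stronger: its leading term is larger, and two of the three original error terms disappear once the sample size exceeds a constant.

**Index Terms:** Principal Component Analysis, Robustness, Outlier, Trimmed Variance, Random Removal

## I. Introduction

One corrupted observation can ruin the output of Principal Component Analysis (PCA). When the dimension is comparable to the sample size, such observations are also hard to recognize, because the noise in each authentic point may be much longer than its signal. Xu, Caramanis and Mannor [1] introduced HR-PCA for this regime. It repeatedly computes principal components and deletes a random point, and then returns the candidate of largest trimmed variance. Their main theorem bounds from below the fraction of the signal that the output captures. Its proof passes through some twenty auxiliary statements, most of them concerned with rates of convergence and the propagation of errors.

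### The Main Result

We prove that theorem from three short lemmas. Two observations remove most of the work.

First, *no sharp rate of convergence is needed*. The analysis in [1] charges every deletion to the authentic points. We count only the authentic deletions, by comparison with a single binomial variable, and this improves the leading term by a constant. The gain pays for any sufficiently small fixed sampling error, so a crude law of large numbers suffices.

Second, *the square root of the trimmed variance is Lipschitz*. This fact handles both the noise and the passage from a net to the sphere. All errors become additive, and we square only once, at the end.

### Organization and Notation

Section II discusses earlier work. Section III gives the model, the algorithm and the guarantees, and Section IV contains the whole proof. The appendix treats a degenerate case in which the statement printed in [1] fails.

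We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A *frame* is an $m\times d$ matrix with orthonormal columns. We use two textbook facts.

- **Hoeffding's inequality** [12]. A sum of $N$ independent $[0,L]$-valued variables exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/(NL^2))$. The same bound holds for the lower tail.
- **Nets** [13, Ch. 4]. The unit sphere of $\mathbb R^p$ contains a $\zeta$-net with at most $(1+2/\zeta)^p$ points.

## II. Relation to Past Work

*The Original Analysis:* The closest work is [1], whose journal version is [2]. From [1] we keep the notion of a good stage and the two deterministic comparisons (6) and (7) below. We replace the rest: a matrix concentration theorem, a VC argument with quantile estimates, a stopped supermartingale, and the expansions that combine their errors.

*Reweighting and Filtering:* Feng, Xu and Yan [3] obtain the same guarantee for a different, deterministic algorithm, taking the concentration estimates from [1]. Yang and Xu [4] treat a wider class of PCA-like algorithms. Balancing deleted inliers against deleted outliers is not our idea. It appears for weights in [3] and is the standard invariant of filtering algorithms [5], [6]. Random deletion of one point at a time is analyzed with martingales in [7], [8]. We use instead the folklore coupling with independent uniform variables.

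*Trimmed Moments:* Uniform control of second moments after deletions is part of the stability condition in [6], where covering arguments are also used. Estimates far sharper than our Lemma 2 are known. See [9], [10] for trimmed variances, including the use of truncation and counting, and [11] for the $\ell_2$ approximation of sorted marginals, which is close in spirit to our Lipschitz bound. None of these results is used here.

Our contribution is the short route to the theorem, in particular the trade of a constant gain for all sharp rates. Comparisons refer to the arXiv text of [1]. We have not examined the full texts of [2] and [4], and claim no priority for the improved leading term itself.

## III. HR-PCA: The Algorithm and Its Guarantee

### A. Problem Setup

The model is that of [1].

- There are $t$ authentic points $\mathbf z_i=A\mathbf x_i+\mathbf n_i\in\mathbb R^m$, where $A\in\mathbb R^{m\times d}$ is nonzero and $d\le m$. The vectors $\mathbf x_i\sim\mu$ and $\mathbf n_i\sim\mathcal N(0,I_m)$ are independent. The law $\mu$ is spherically symmetric, has a density and covariance $I_d$, and satisfies $\Pr(\|\mathbf x\|\ge u)\le Ke^{-\beta u}$ for some $K,\beta>0$ and all $u\geq 0$.
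- There are $b=n-t=\lambda n$ arbitrary outliers, which may depend on the authentic points. We put $\rho=b/t=\lambda/(1-\lambda)$.
- The algorithm sees all $n$ points, without labels.

Let $h=\|A\|_F=(\operatorname{trace}AA^\top)^{1/2}$. The *expressed variance* of a frame $W$ is
$$\mathrm{E.V.}(W)=\|A^\top W\|_F^2/h^2\in[0,1].$$
Fix a frame $\overline W$ whose span contains the range of $A$, so that $\mathrm{E.V.}(\overline W)=1$.

Let $\xi$ be a one-dimensional marginal of $\mu$, and let $\theta_\alpha$ be the $\alpha$-quantile of $|\xi|$, with $\theta_1=\infty$. The *tail weight function* is
$$\mathcal V(\alpha)=\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le\theta_\alpha\}\big]=\int_0^\alpha\theta_u^2\,du\qquad(0<\alpha\le1),$$
and $\mathcal V(\alpha)=0$ for $\alpha\le0$. It is nondecreasing and uniformly continuous on $(-\infty,1]$, it is positive on $(0,1]$, and $\mathcal V(1)=1$.

### B. Main Algorithm and Performance

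The algorithm has an integer parameter $1\le\hat t\le t$, and we write $\eta=\hat t/t$. (For $\hat t>t$, the convention $\mathcal V(\eta)=\infty$ of [1] makes the guarantee vacuous.) We use the default iteration count of [1], $\overline T=n-1$, which gives $n$ stages.

> **Algorithm 1 (HR-PCA [1]).** Let $\mathcal Y_1$ consist of all $n$ points. For $s=1,\dots,n$:
>
> 1. Let $W_s$ be a frame of $d$ leading eigenvectors of $\sum_{\mathbf y\in\mathcal Y_s}\mathbf y\mathbf y^\top$. It maximizes $\sum_{\mathbf y\in\mathcal Y_s}\|W^\top\mathbf y\|^2$ over all frames $W$.
> 2. Obtain $\mathcal Y_{s+1}$ by deleting one point $\mathbf y\in\mathcal Y_s$, chosen with probability proportional to $\|W_s^\top\mathbf y\|^2$ (arbitrarily, if all these weights vanish).
>
> Return a candidate $W^*\in\{W_1,\dots,W_n\}$ of largest score. The score of $W=(\mathbf w_1,\dots,\mathbf w_d)$ is $\sum_j\overline V_{\hat t}(\mathbf w_j)$, where $n\overline V_{\hat t}(\mathbf w)$ is the sum of the $\hat t$ smallest values of $(\mathbf w^\top\mathbf y)^2$ over all $n$ original points.

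Throughout, $\tau=\max(m/n,1)$ and $c_0=108$. The first theorem is the main result of [1].

**Theorem 1 (Finite Sample Performance).** *Fix $\kappa>0$ and let*
$$B=\frac{\mathcal V\big(1-\rho(1+\kappa)/\kappa\big)}{1+\kappa}\cdot\frac{\mathcal V(\eta-\rho)}{\mathcal V(\eta)}.$$
*There are constants $C$ and $n_1$, depending only on $\eta,\lambda,d,\mu,\kappa$, with the following property. Let $n\ge2$ and $\gamma\in(0,1)$ satisfy $n/\log^4n\ge\log^6(1/\gamma)$, with $\gamma\le1/2$ in case $n<n_1$. Then with probability at least $1-\gamma$,*
$$\mathrm{E.V.}(W^*)\ \ge\ B-\frac{8\sqrt{c_0\tau d}}{\mathcal V(\eta)\,h}-\frac{2c_0\tau}{\mathcal V(\eta)\,h^2}-C\,\frac{\log^2n\,\log^3(1/\gamma)}{\sqrt n}.\tag{1}$$
*For $n\ge n_1$, the last two terms can be omitted.*

We deduce it from the following stronger statement.

**Theorem 2 (Sharper Performance Bound).** *For $\kappa>0$ let*
$$D(\kappa)=\frac{\mathcal V(1-\rho/\kappa)}{1+\kappa}\cdot\frac{\mathcal V(\eta-\rho)}{\mathcal V(\eta)}.$$
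*For every $\varepsilon>0$ there is $n_0=n_0(\kappa,\varepsilon,d,\mu)$ such that, for $n\ge n_0$, with probability at least $1-\exp(-n^{1/6})$,*
$$\mathrm{E.V.}(W^*)\ \ge\ D(\kappa)-\frac{8\sqrt{c_0\tau d}}{\mathcal V(\eta)\,h}-\frac{\varepsilon}{\mathcal V(\eta)}.\tag{2}$$

**Remark 1.** The proviso for $n<n_1$ is not printed in [1], but some such proviso is necessary. The last term of (1) vanishes as $\gamma\uparrow1$, and the appendix shows that (1) can then fail for a tiny sample. Any fixed number below $1$ can replace $1/2$. Alternatively, the proviso can be dropped if $\log(1/\gamma)$ in (1) is read as $\max\{\log(1/\gamma),\log2\}$.

**Remark 2.** The asymptotic guarantee [1, Theorem 2] follows as well, because $n_0$ does not depend on $\lambda,\hat t,m$ or $A$. Fix $d,\mu,\eta$, and let $n,h\to\infty$ with $m/n$ bounded and $\limsup\lambda\le\lambda^*<1$. By (2), the expressed variance is asymptotically at least $\sup_\kappa D(\kappa)$, evaluated at $\lambda^*$, in probability. Moreover, $D(\kappa)\ge B$ for every $\kappa$.

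**Remark 3.** The proof of Theorem 2 finds its candidate within the first $(1+1/\kappa)\lambda n+\varepsilon n+1$ stages. Thus (2) also holds if the algorithm is stopped at any later stage.

## IV. Proof of the Main Result

The proof has three steps.

1. The root trimmed variance of the authentic points is, up to a small additive error, a known multiple of $\sqrt{\mathrm{E.V.}}$.
2. The algorithm reaches a good stage before it has deleted many authentic points.
3. The candidate at that stage is comparable to $\overline W$, and the output is comparable to that candidate.

If $\hat t\le b$, then $\mathcal V(\eta-\rho)=0$ and both theorems are trivial. We therefore assume $b<\hat t\le t$, so that $t>n/2$. Fix $\delta>0$, to be chosen in Step 3.

Let $X$, $G$ and $Z=XA^\top+G$ have rows $\mathbf x_i^\top$, $\mathbf n_i^\top$ and $\mathbf z_i^\top$, respectively. Let $Y$ have all $n$ points as its rows. For a matrix or column vector $M$ with at least $k$ rows, define
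$$N_k(M)=\min_{(S_j):\,|S_j|=k}\Big(\frac1t\sum_j\sum_{i\in S_j}M_{ij}^2\Big)^{1/2},$$
where one set $S_j$ of rows is chosen for each column $j$. The score of $W$ is $(t/n)N_{\hat t}(YW)^2$. Since $N_k$ is a minimum of seminorms, each bounded by $\|\cdot\|_F/\sqrt t$, we have
$$|N_k(M)-N_k(M')|\le\|M-M'\|_F/\sqrt t.\tag{3}$$

### A. Step 1a

The noise bound is standard [13, Ch. 4]. We include its usual proof.

**Lemma 1.** *With probability at least $1-e^{-n}$, we have $\|G\|^2\le c_0\tau t$.*

*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb R^t$ and $\mathbb R^m$. Moving unit vectors $\mathbf u,\mathbf v$ to their nearest net points changes $\mathbf u^\top G\mathbf v$ by at most $\|G\|/2$. Hence $\|G\|$ is at most twice the maximum of at most $9^{m+t}$ standard Gaussian variables. This maximum exceeds $3\sqrt{m+t}$ with probability at most $9^{m+t}e^{-9(m+t)/2}\le e^{-2t}\le e^{-n}$. Otherwise, $\|G\|^2\le36(m+t)\le108\tau t$. ∎

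### B. Step 1b

One estimate for the signal covers all trimming levels, including the untrimmed case $k=t$.

**Lemma 2.** *Let $R=t^{1/5}$, and let $t$ be large enough that $\mathbb E\max(\xi^2-R^2,0)\le\delta^2$. Except with probability at most*
$$tKe^{-\beta R}+4t(1+2R/\delta)^de^{-2\delta^4R},$$
*all $\mathbf v\in\mathbb R^d$ and $1\le k\le t$ satisfy*
$$\Big|N_k(X\mathbf v)-\sqrt{\mathcal V(k/t)}\,\|\mathbf v\|\Big|\le3\delta\|\mathbf v\|.$$

*Proof.* By homogeneity, it suffices to consider unit vectors. Fix a unit $\mathbf v$ and an index $k$. Put $\alpha=k/t$, $\mathbf a=X\mathbf v$ and $S=\{i:|a_i|\le\theta_\alpha\}$. The $a_i$ are independent copies of $\xi$, and $t/R^4=R$. Two applications of Hoeffding's inequality show that, except with probability $4e^{-2\delta^4R}$,
$$\frac{\big||S|-k\big|}{t}\le\frac{\delta^2}{R^2},\qquad\Big|\frac1t\sum_{i\in S}\min(a_i^2,R^2)-\mathcal V(\alpha)\Big|\le2\delta^2.\tag{4}$$
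In the second bound, one $\delta^2$ is the deviation and the other is the bias from capping at $R^2$.

Outside an event of the stated probability, (4) holds for all $k$ and all $\mathbf v$ in a fixed $(\delta/R)$-net, and also $\max_i\|\mathbf x_i\|\le R$. The cap is then inactive. The set $S$ indexes the $|S|$ smallest of the $a_i^2$. We reach the $k$ smallest by adding or deleting $\big||S|-k\big|$ terms, each at most $R^2$. On the net, therefore,
$$|N_k(X\mathbf v)^2-\mathcal V(\alpha)|\le3\delta^2,\qquad\text{and so}\qquad\big|N_k(X\mathbf v)-\sqrt{\mathcal V(\alpha)}\big|\le2\delta.$$
By (3), the map $\mathbf v\mapsto N_k(X\mathbf v)$ is $R$-Lipschitz. Passing from the net to the sphere thus adds at most $\delta$. ∎

### C. Step 1c

Write $e(W)=\sqrt{\mathrm{E.V.}(W)}$. On the events of Lemmas 1 and 2, every frame $W$ and every $1\le k\le t$ satisfy
$$\Big|\frac{N_k(ZW)}{h}-\sqrt{\mathcal V(k/t)}\;e(W)\Big|\ \le\ \Delta,\qquad\text{where }\ \Delta=3\delta+\frac{\sqrt{c_0\tau d}}{h}.\tag{5}$$

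Indeed, by (3), $N_k(ZW)$ is within $\|GW\|_F/\sqrt t\le\sqrt{c_0\tau d}$ of $N_k(XA^\top W)$. Now apply Lemma 2 to each column of $A^\top W$. By the triangle inequality in $\mathbb R^d$, $N_k(XA^\top W)$ is within $3\delta\|A^\top W\|_F\le3\delta h$ of $\sqrt{\mathcal V(k/t)}\,\|A^\top W\|_F$.

### D. Step 2

Let $q=1/(1+\kappa)$, and let $\mathcal Z_s$ consist of the authentic points in $\mathcal Y_s$. Following [1], call stage $s$ *good* if
$$\sum_{\mathbf z\in\mathcal Z_s}\|W_s^\top\mathbf z\|^2\ \ge\ q\sum_{\mathbf y\in\mathcal Y_s}\|W_s^\top\mathbf y\|^2.$$

**Lemma 3.** *Fix the data, and suppose that $r=\lfloor b/\kappa+\delta t\rfloor$ is less than $t$. With probability at least $1-e^{-(q\kappa\delta)^2t}$ over the deletions, some good stage $s$ has $|\mathcal Z_s|\ge t-r$.*

*Proof.* Generate the deletions from independent uniform variables $U_1,\dots,U_n$ on $[0,1)$. At stage $s$, divide $[0,1)$ into intervals whose lengths are the deletion probabilities, with the authentic points first. Delete the point whose interval contains $U_s$. A stage that is not good can then delete an authentic point only if $U_s<q$.

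Let $\ell=b+r+1\le n$ and $J=\#\{s\le\ell:U_s<q\}$. The variable $J$ is binomial, and
$$r+1-\mathbb EJ=q\big(\kappa(r+1)-b\big)\ge q\kappa\delta t.$$
Since $\ell\le2t$, Hoeffding's inequality gives $J\le r$ with the stated probability.

Suppose $J\le r$. If none of the first $\ell$ stages were good, they would delete at most $r$ authentic points and $b$ outliers. This is impossible, since they delete $b+r+1$ points. So the first good stage occurs by time $\ell$, and at most $J\le r$ authentic points are deleted before it. ∎

### E. Step 3

*Proof of Theorem 2.* By uniform continuity, choose $\delta=\delta(\varepsilon,\mu)>0$ so that
$$\mathcal V(\alpha)-\mathcal V(\alpha-\delta)+24\delta\le\varepsilon\qquad\text{for all }\alpha\le1.$$
Let $k=t-r$, so that $k/t\ge1-\rho/\kappa-\delta$. If $k\le0$, then $\mathcal V(1-\rho/\kappa)\le\varepsilon$ and (2) is trivial. Assume therefore that $k\ge1$.

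Since $n/2<t\le n$ and $1/5>1/6$, the failure probabilities in Lemmas 1–3 sum to at most $\exp(-n^{1/6})$ once $n\ge n_0(\kappa,\varepsilon,d,\mu)$. Assume the conclusions of all three lemmas, and let $s$ be the stage given by Lemma 3.

We first compare $W_s$ with $\overline W$. Stage $s$ is good, $W_s$ is optimal for $\mathcal Y_s$, and $\mathcal Y_s$ contains at least $k$ authentic points. These three facts give, in order,
$$N_t(ZW_s)^2\ \ge\ \frac qt\sum_{\mathbf y\in\mathcal Y_s}\|W_s^\top\mathbf y\|^2\ \ge\ \frac qt\sum_{\mathbf y\in\mathcal Y_s}\|\overline W^\top\mathbf y\|^2\ \ge\ q\,N_k(Z\overline W)^2.\tag{6}$$

Next we compare $W^*$ with $W_s$. The rows of $Z$ are rows of $Y$, the output has the largest score, and any $\hat t$ rows of $Y$ include at least $\hat t-b$ rows of $Z$. These give, in order,
$$N_{\hat t}(ZW^*)\ \ge\ N_{\hat t}(YW^*)\ \ge\ N_{\hat t}(YW_s)\ \ge\ N_{\hat t-b}(ZW_s).\tag{7}$$

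Apply (5) to the two ends of the square root of (6), and to the two ends of (7):
$$e(W_s)\ge\sqrt{q\,\mathcal V(k/t)}-2\Delta,\qquad\sqrt{\mathcal V(\eta)}\,e(W^*)\ge\sqrt{\mathcal V(\eta-\rho)}\,e(W_s)-2\Delta.$$
Put $u=\sqrt{\mathcal V(\eta)}\,e(W^*)$ and $g=\sqrt{q\,\mathcal V(k/t)\,\mathcal V(\eta-\rho)}\in[0,1]$. As $\mathcal V\le1$, the two inequalities give $u\ge g-4\Delta$. Hence
$$\mathcal V(\eta)\,\mathrm{E.V.}(W^*)=u^2\ \ge\ g^2+2g(u-g)\ \ge\ g^2-24\delta-\frac{8\sqrt{c_0\tau d}}{h}.$$
By the choice of $\delta$, we have $g^2-24\delta\ge\mathcal V(\eta)D(\kappa)-\varepsilon$. This proves (2). ∎

*Proof of Theorem 1.* We may assume $B>0$. Let $\kappa'=\kappa/(1+\kappa)<\kappa$. Then
$$D(\kappa')=\frac{1+\kappa}{1+\kappa'}\,B>B.$$
Apply Theorem 2 with $\kappa'$ and $\varepsilon=\mathcal V(\eta)\big(D(\kappa')-B\big)$. Let $n_1=\max(n_0,3)$, which depends only on $\eta,\lambda,d,\mu,\kappa$.

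For $n\ge n_1$, inequality (2) is exactly (1) without its last two terms. The hypothesis on $\gamma$ gives $\log^6(1/\gamma)\le n$, so the failure probability is at most $\exp(-n^{1/6})\le\gamma$.

For $2\le n<n_1$ and $\gamma\le1/2$, take $C=\sqrt{n_1}/\log^52$. The last term subtracted in (1) is then at least $1\ge B$, so (1) holds surely. ∎

## V. Concluding Remarks

The HR-PCA guarantee rests on one uniform approximation (5), one binomial count, and the comparisons (6) and (7). The ambient dimension enters only through the operator norm of the noise. The outliers enter only through their number. The term of order $n^{-1/2}$ in the original bound is needed only for samples of bounded size, since beyond that size the slack in the leading term covers the sampling error.

## Appendix: The Proviso in Theorem 1

We show that no constants $c_0$ and $C$ make (1) valid for all $n$ and all $\gamma<1$. This example plays no part in the proof.

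Take $n=4$, $t=\hat t=3$, $\kappa=1$ and $\mu=\mathcal N(0,I_d)$, with one outlier at the origin. Then $B=\mathcal V(1/3)\mathcal V(2/3)/2$ is positive and does not depend on $d$. Choose $d>3/B$, $m=2d$ and $A=\sigma\,[\,I_d\ \ 0\,]^\top$.

At every stage the empirical covariance has some rank $p\le3$. Its kernel meets $\{0\}^d\times\mathbb R^d$ in dimension at least $d-p$, and a valid implementation of PCA may take the last $d-p$ components there. Every candidate then has expressed variance at most $3/d<B$.

As $\sigma\to\infty$ and $\gamma\uparrow1$, the condition $n/\log^4n\ge\log^6(1/\gamma)$ holds and the right side of (1) tends to $B$. For suitable $\sigma$ and $\gamma<1$, inequality (1) therefore has probability zero.
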